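# Equivalence and Identifiability of Sparse Nested Markov Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Nested Markov models describe the equality constraints that a directed acyclic graph with hidden variables places on the observed variables. They can be made sparse by setting to zero all nested log-linear parameters above some order $k$. This was proposed as a way of saving parameters. We show that it also reveals causal structure which the nested Markov property cannot detect. For binary variables and any $k\ge2$, the sparse model determines every edge at a vertex with more than $k$ parents in the maximal arid graph. In particular, $k$ baseline covariates suffice to determine all edges among the remaining variables. For pairwise models ($k=2$) we solve the equivalence problem for all acyclic directed mixed graphs. After a simple reduction, two graphs give the same model if and only if they have the same unshielded colliders and differ only in the direction of edges between unconfounded vertices with at most two parents. The criterion can be checked in polynomial time.

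## 1 Introduction

Learning a causal graph from observational data is hard when some variables are hidden. The models that allow for hidden variables have many parameters, and different graphs often give the same model. The first difficulty disappears with enough data, but the second does not.

The nested Markov model [15] of an acyclic directed mixed graph (ADMG) captures all equality constraints on the observed margin of a discrete directed acyclic graph (DAG) model [5]. Shpitser, Evans, Richardson and Robins [18], building on [7], addressed the first difficulty by giving this model a log-linear parameterization in which high order interactions can be set to zero. They proposed the resulting sparse models as a tool for structure learning, and found in simulations that sparsity helps the BIC score to select the correct graph. This leaves open what a search over sparse models can identify. To know that, one must know when two graphs give the same sparse model.

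Parametric assumptions are known to break Markov equivalence in other settings. Linear models with non-Gaussian errors identify a DAG [16], and also a bow-free ADMG [20]. For discrete data there are results for additive noise [14] and for edges between ordinal and exponential family variables [12]. Guarantees for learning binary DAGs, including logistic ones, are given up to Markov equivalence in [2], and [3] refines equivalence of DAGs by recording which interactions are present. These discrete results assume that there is no hidden confounding. To our knowledge, equivalence of sparse nested models has not been characterized.

In this paper we show that the sparse models of [18] remove much of the second difficulty as well. For every order $k\ge 2$, all edges at a vertex with more than $k$ parents are determined (Theorem 14). For pairwise models, which are the nested analogue of the Boltzmann machine, we characterize equivalence completely (Theorem 18). Each such model is represented by a *reduced* graph, whose bidirected edges are all determined, as is every edge touching a confounded vertex. This holds even for complete graphs, whose nested Markov models impose no constraints at all.

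## 2 Sparse Models Do Not Respect Markov Equivalence

We write $v$ for a vertex, $X_v$ for its random variable, and $x_v$ for a value, and similarly for sets. Variables take values in $\{-1,1\}$ and all distributions are strictly positive.

Suppose $w_1$ and $w_2$ are parents of both $a$ and $b$, and compare the edges $a\to b$, $a\leftarrow b$ and $a\leftrightarrow b$. The three graphs have the same nested Markov model. Now remove all interactions of order three or more. With $a\to b$ we obtain a sigmoid belief network [13], in which $X_a$ follows a main effects logistic regression on $X_{w_1},X_{w_2}$, and $X_b$ follows one on $X_a,X_{w_1},X_{w_2}$. With $a\leftrightarrow b$, each of $X_a$ and $X_b$ follows a main effects logistic regression on $X_{w_1},X_{w_2}$ alone, and their conditional odds ratio is constant. Averaging a logistic regression over a predictor does not in general preserve its form; this is the non-collapsibility of the odds ratio [9]. As a result the three pairwise models are distinct.

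The effect is not confined to vertices with many parents. The graphs
$$1\leftrightarrow2\leftrightarrow3\leftrightarrow4\qquad\text{and}\qquad 1\to2\leftrightarrow3\leftrightarrow4$$
are Markov equivalent. However, the first removes the interaction of $X_2,X_3,X_4$ marginally, and the second removes it conditionally on $X_1$. Their pairwise models turn out to differ.

On the other hand, many arrowheads need not be enough. Take $z\to b$, and $a\to y_i\leftrightarrow b$ for $i=1,\dots,m$. We will see that adding $a\to b$ or adding $a\leftrightarrow b$ gives the same pairwise model, for every $m$. The answer therefore depends on which kernel each interaction is measured in.

## 3 Graphs, Kernels, and Sparse Nested Models

Let $\mathcal G$ be an ADMG with vertex set $V$. Parents and spouses are denoted by $\mathrm{pa}$ and $\mathrm{sp}$, and $u\ast\!\!\to v$ means $u\to v$ or $u\leftrightarrow v$. An *unshielded collider* is a path $u\ast\!\!\to v\leftarrow\!\!\ast\, w$ with $u,w$ non-adjacent. For $R\subseteq V$ put
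$$R^+=R\cup\mathrm{pa}(R),\qquad \mathrm{rh}(R)=R\setminus\mathrm{pa}(R),\qquad R-v=R\setminus\{v\}.$$
*Connected* always means non-empty and bidirected connected. The *districts* of $R$ are its maximal connected subsets.

### 3.1 Intrinsic and Parametrizing Sets

We use the recursive description of intrinsic sets from [8].

**Definition 1** *The* intrinsic *sets form the smallest family that contains the districts of $V$, and contains the districts of $S-h$ whenever it contains $S$ and $h\in\mathrm{rh}(S)$. The set $\mathrm{rh}(S)$ is the* head *of $S$. We call $V$, the intrinsic sets, and the sets $S-h$ above* stages.

The next facts are standard [5, 8]. We prove them in the form we need.

**Lemma 2** *Let $C$ be connected.*

*(a) If $S$ is intrinsic and $\mathrm{rh}(C)\subseteq S$, then $C\subseteq S$. In particular, $\mathrm{pa}(S)\cap\mathrm{sp}(S)\subseteq S$ for every intrinsic $S$.*

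*(b) There is a smallest intrinsic set $\langle C\rangle$ containing $C$, and $\mathrm{rh}\langle C\rangle\subseteq\mathrm{rh}(C)$.*

*(c) For each $A\subseteq V$ there is at most one intrinsic $S$ with $\mathrm{rh}(S)\subseteq A\subseteq S^+$.*

*Proof:* (a) Follow a chain of intrinsic sets leading from a district of $V$ down to $S$. The first contains $C$. Suppose one of them contains $C$, and its head vertex $h$ is removed next. Then $h\notin C$, since otherwise $h\in\mathrm{rh}(C)\subseteq S$. As $C$ is connected and meets $S$, the next set contains $C$ too. For the last claim take $C=S\cup\{z\}$ with $z\in\mathrm{pa}(S)\cap\mathrm{sp}(S)$.

(b) Start from the district containing $C$. While there is a head vertex outside $C$, remove it and pass to the district containing $C$. The final set has its head in $C$, and hence in $\mathrm{rh}(C)$. It is smallest by (a).

(c) Suppose $S$ and $S'$ both qualify. A vertex of $\mathrm{rh}(S\cup S')$ that lies in $S$ belongs to $A\subseteq S'^+$ and has no child in $S'$, so it lies in $S'$. By symmetry $\mathrm{rh}(S\cup S')\subseteq S\cap S'$. Thus $S\cup S'$ is connected, and (a) gives $S=S'$. □

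If the set in (c) exists, we call $A$ *parametrizing*, borrowing a term from [11]. We denote that set by $S(A)$ and its head by $H(A)$. For other $A$ we put $H(A)=\emptyset$ and regard the statement $S(A)\subseteq R$ as false. If $C$ is connected and $C\subseteq A\subseteq C^+$, then $S(A)=\langle C\rangle$. Directly from the definitions,
$$\text{if }S(A)\subseteq R\text{ and }h\in\mathrm{rh}(R),\text{ then}\quad h\in S(A)\iff h\in A.\tag{1}$$

### 3.2 Sparse Nested Models

Put $x^A=\prod_{v\in A}x_v$. Every function of $x_V$ has a unique expansion $g=\sum_A[g]_A\,x^A$. The ordinary log-linear parameters of a distribution $p$ are $\lambda_A=[\log p]_A$.

**Definition 3** *For $2\le k\le\infty$ and $R\subseteq V$, define a set $M_k(R)$ of positive functions of $x_{R^+}$ as follows. Put $M_k(\emptyset)=\{1\}$. If $R$ has several districts, $M_k(R)$ consists of the products $\prod_D q_D$ over these districts, with $q_D\in M_k(D)$. If $R$ is connected, $q\in M_k(R)$ if and only if*
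$$\sum_{x_h}q\in M_k(R-h)\ \text{ for all }h\in\mathrm{rh}(R),\qquad [\log q]_A=0\ \text{ if }\mathrm{rh}(R)\subseteq A,\ |A|>k.\tag{2}$$
*The* model of order $k$ *is $\mathcal P_k(\mathcal G)=M_k(V)$.*

For $k=\infty$ this is the recursive factorization that defines the nested Markov model [8]. We use three published facts about it.

* **(K1)** The factor of a district $D$ in $q\in M_\infty(R)$ is determined by $q$. It is the product, over $v\in D$, of the conditionals under $q$ of $x_v$ given its predecessors in a topological order [8, Section 3.1].
* **(K2)** For $p\in\mathcal P_\infty(\mathcal G)$, the kernel $q_R$ reached at a stage $R$ does not depend on the route taken [15; 18, Theorem 8]. Here $q_V=p$.
* **(K3)** The model $\mathcal P_\infty(\mathcal G)$ is a smooth submanifold of the simplex [8]. It is smoothly parameterized by the nested log-linear parameters $\theta_A=[\log q_{S(A)}]_A$, with $A$ parametrizing [18, Lemma 12 and Theorem 14].

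Thus $\mathcal P_k(\mathcal G)$ is the sparse model of [18], in which $\theta_A=0$ for $|A|>k$. All the maps involved are real analytic, so it is an analytic manifold. Its dimension is the number of *free* sets, meaning parametrizing sets of size at most $k$. We put $\theta_A=0$ if $A$ is not parametrizing.

Sometimes the factorization into districts adds nothing to (2).

**Lemma 4** *Suppose $R$ has a district $D$ with $\mathrm{pa}(D)=\mathrm{pa}(R)\supseteq R\setminus D$. Then a positive function of $x_{R^+}$ lies in $M_k(R)$ if and only if it satisfies (2).*

*Proof:* We have $D^+=R^+$ and $\mathrm{rh}(D)=\mathrm{rh}(R)$; call the latter set $H$. Members of $M_k(R\setminus D)$ do not involve $x_H$. Hence (2) for the factor of $D$ implies (2) for the product.

Conversely, let $q$ satisfy (2). For $h\in H$ write $\sum_{x_h}q=r_he_h$, with $r_h\in M_k(D-h)$ and $e_h\in M_k(R\setminus D)$. Summing over the rest of $H$ shows that $e_h$ is the product of those district factors of $\sum_{x_H}q$ that lie outside $D$. By (K1), $e_h=e$ does not depend on $h$. Then $q/e$ satisfies (2) for $D$. □

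### 3.3 Maximal Arid Graphs

The following class was introduced in [17]. We restate its definition in terms of heads.

**Definition 5** *An ADMG is a* maximal arid graph *(MArG) if every intrinsic set with a one-element head is a singleton, and $a\leftrightarrow b$ whenever $\{a,b\}$ is a head.*

In a MArG, if $C$ is connected and $|C|\ge2$, then
$$\mathrm{rh}\langle C\rangle\subseteq\{u,v\}\quad\Longrightarrow\quad\mathrm{rh}\langle C\rangle=\{u,v\}\ \text{ and }\ u\leftrightarrow v.\tag{3}$$
So no pair of vertices has two edges, and the parametrizing pairs are exactly the edges. For $a\to b$ we have $S(\{a,b\})=\{b\}$. For $a\leftrightarrow b$ we have $S(\{a,b\})=\langle a,b\rangle$, with head $\{a,b\}$.

The *maximal arid projection* $\mathcal G^\dagger$ of an ADMG has $a\to b$ if $a\in\mathrm{pa}\langle b\rangle$, and $a\leftrightarrow b$ if $\{a,b\}$ is a head. It is a MArG with the same nested model as $\mathcal G$ [17]. It also has the same sparse models.

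**Lemma 6** *$\mathcal P_k(\mathcal G)=\mathcal P_k(\mathcal G^\dagger)$ for every ADMG $\mathcal G$ and every $k$.*

*Proof:* We show by induction on $|R|$ that $M_k(R)$ is the same in both graphs, for every stage $R$ of $\mathcal G$. Since $\langle v\rangle\subseteq R$ for $v\in R$, the set $\mathrm{pa}(R)$ is the same in both. If $a,b\in R$ and $a\leftrightarrow b$ in $\mathcal G^\dagger$, then $S(\{a,b\})\subseteq R$ by Lemma 2(a) and (1). Hence the districts of $R$ in $\mathcal G^\dagger$ refine those in $\mathcal G$, and we may assume that $R$ is intrinsic in $\mathcal G$.

The relation $u\in\langle v\rangle$ partially orders $R$, and the sets $\langle m\rangle$ with $m$ maximal cover $R$. If $m\ne m'$ are maximal and $\langle m\rangle\cup\langle m'\rangle$ is connected, its closure has head $\{m,m'\}$, so $m\leftrightarrow m'$ in $\mathcal G^\dagger$. Thus one district of $R$ in $\mathcal G^\dagger$ contains all maximal vertices, and this district satisfies the hypothesis of Lemma 4. So (2) describes $M_k(R)$ in both graphs, and the induction hypothesis applies to each $R-h$. □

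From now on we may restrict attention to MArGs. An edge $e$ *belongs to* an intrinsic set $S$ if $S(e)\subseteq S$. This means that each endpoint at which $e$ has an arrowhead lies in $S$. An edge between vertices of $U$ is *active in $U$* if it belongs to $S(U)$. Note that if $a\in H(U)$, then every active edge at $a$ has an arrowhead at $a$.

## 4 Log-linear Parameters Near the Uniform Distribution

We will compare models through their expansions near the uniform distribution, an approach used for other purposes in [5, 6]. The first step relates nested parameters to ordinary ones; an analogous relation between different margins appears in [4].

Let $\varphi=\log\cosh$. For $a\in H(U)$, let $f_a^U$ be the coefficient of $x_a$ in $\log q_{S(U)}$, regarded as a function of the other variables. Then
$$\log q_{S(U)}=\log q_{S(U)-a}+x_af_a^U-\varphi(f_a^U)-\log2 .$$

**Lemma 7** *Let $p\in\mathcal P_\infty(\mathcal G)$ be a function of $x_U$ only, with $U\neq\emptyset$, and let $R$ be a stage. Then*
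$$[\log q_R]_U=\theta_U\,\mathbb 1\{S(U)\subseteq R\}.\tag{4}$$
*If $a\in U$ and $A=U-a\ne\emptyset$, then*
$$[\log q_R]_A=\theta_A\,\mathbb 1\{S(A)\subseteq R\}-[\varphi(f_a^U)]_A\,\mathbb 1\{a\in H(U),\ S(U)\subseteq R\}.\tag{5}$$

*Proof:* By (K1), all kernels are functions of $x_U$ only. We use induction on $|R|$. Both sides of each identity are additive over districts, so let $R$ be intrinsic. If some $h\in\mathrm{rh}(R)$ lies outside $U$, then $q_{R-h}=2q_R$, and by (1) replacing $R$ with $R-h$ changes no indicator. So assume $\mathrm{rh}(R)\subseteq U$.

If $U\subseteq R^+$ then $R=S(U)$, and otherwise both sides of (4) vanish. This proves (4).

Similarly, both sides of (5) vanish unless $A\subseteq R^+$, so assume this. If $a\notin\mathrm{rh}(R)$, then $R=S(A)$. The second indicator is then zero, because $S(U)\subseteq R$ would force $R=S(U)$. If $a\in\mathrm{rh}(R)$, then $R=S(U)$. Now (5) follows from the identity displayed before the lemma, the induction hypothesis for $R-a$, and (1). □

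**Lemma 8** *Let $\mathcal G$ be an ADMG.*

*(a) For $t\ne0$ and $A\ne\emptyset$, the distribution proportional to $\exp(tx^A)$ lies in $\mathcal P_k(\mathcal G)$ if and only if $A$ is free.*

*(b) Near the uniform distribution, the $\lambda_A$ with $A$ free are analytic coordinates on $\mathcal P_k(\mathcal G)$.*

*(c) Let $p\in\mathcal P_k(\mathcal G)$ be near uniform, and suppose each free $A$ with $\lambda_A\ne0$ lies in one of the disjoint sets $U_1,\dots,U_m$. Then $p\propto\prod_ip_i$, where $p_i\in\mathcal P_k(\mathcal G)$ is a function of $x_{U_i}$ only. The kernels of $p$ factorize in the same way.*

*Proof:* (a) Necessity follows from (4). If $A$ is free, take
$$q_R=2^{-|R|}\bigl(1+x^A\tanh(t)\,\mathbb 1\{S(A)\subseteq R\}\bigr)$$
at each stage. By (1) these kernels satisfy Definition 3.

(b) The curves in (a) give a basis of the tangent space at the uniform distribution. Apply the inverse function theorem.

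(c) Let $p_i$ have the free coordinates of $p$ on subsets of $U_i$, and zero elsewhere. Reversing the sign of a variable outside $U_i$ preserves the model and these coordinates. Hence it preserves $p_i$, which is therefore a function of $x_{U_i}$. Define $q_R$ by $2^{|R|}q_R=\prod_i2^{|R|}q^{(i)}_R$, where $q_R^{(i)}$ are the kernels of $p_i$. These satisfy Definition 3, since each variable occurs in at most one factor. The resulting distribution has the same free coordinates as $p$, so it equals $p$. □

**Definition 9** *Two MArGs on $V$ are* locally $k$-equivalent *if, in some neighborhood of the uniform distribution, their models of order $k$ contain the same distributions that are functions of at most $k+2$ variables.*

By Lemma 8(a), such graphs have the same free sets, and in particular the same skeleton.

Let $T$ be a tree in this skeleton with vertex set $U$, where $|U|\le k+2$. The *family of $T$* consists of the members of the model with small coordinates $\lambda_v=\beta_v$ for $v\in U$ and $\lambda_e=J_e$ for $e\in T$, all other free coordinates being zero. By Lemma 8, locally $k$-equivalent graphs give the same family. Hence each $\lambda_A$, as a power series in $J$, is the same for both graphs.

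## 5 Graphical Invariants of Sparse Models

### 5.1 Stars

**Lemma 10** *Let $\mathcal G,\mathcal G'$ be locally $k$-equivalent. Let $L$ be a set of neighbors of $a$ which either has size $k+1$ or is a non-adjacent pair, and put $U=L\cup\{a\}$. Suppose that in $\mathcal G$ we have $a\in H(U)$, and all edges between $a$ and $L$ are active in $U$. Then the same holds in $\mathcal G'$. In particular the graphs have the same unshielded colliders.*

*Proof:* Take the family of the star with center $a$ and leaves $L$, with $\beta_u=0$ for $u\in L$. We compute the coefficient of $\prod_{u\in L}J_{au}$ in $\lambda_L$, in either graph. Since $\theta_L=0$, (5) gives $\lambda_L=0$ if $a\notin H(U)$, and $\lambda_L=-[\varphi(f_a^U)]_L$ otherwise.

Suppose $a\in H(U)$. Reversing the sign of $x_u$ has the same effect as reversing that of $J_{au}$. So for $Q\subseteq L$, the coefficient of $\prod_{u\in Q}J_{au}$ in $f_a^U$ is a multiple of $x^Q$. To find it, set the other $J$'s to zero, so that $p$ is a function of $x_B$ with $B=Q\cup\{a\}$. By (4), $\lambda_B=\theta_B$ and
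$$[f_a^U]_Q=\lambda_B\,\mathbb 1\{S(B)\subseteq S(U)\}.$$
If $|Q|\ge2$ this is zero: we have $\lambda_B=0$ if $B$ is free, and $\theta_B=0$ if it is not. Therefore, up to terms divisible by the square of some $J_{au}$,
$$f_a^U=\beta_a+\sum_{u:\ au\text{ active}}J_{au}x_u .$$
The coefficient we seek is thus $-\varphi^{(|L|)}(\beta_a)$ if the hypothesis of the lemma holds, and zero otherwise. As $\varphi$ is not a polynomial, this distinguishes the two cases.

Finally, let $u\ast\!\!\to a\leftarrow\!\!\ast\,w$ be unshielded and $U=\{u,a,w\}$. Then $U$ is parametrizing and both edges are active. Also $a\in H(U)$, since otherwise $\{u,w\}$ would be parametrizing. So both edges have arrowheads at $a$ in $\mathcal G'$. □

### 5.2 Trees on Four Vertices

In this subsection $k=2$. Fix a tree $T$ on a set $U$ of four vertices, and fix small non-zero $\beta_v$. Then $\varphi''(\beta_v)$ and $\varphi'''(\beta_v)$ are non-zero. 'Active' will mean active in $U$.

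Let $\pi$ be the product of the three $J_e$. If some $J_e=0$, then $p$ splits into factors on at most three variables, and by (4) all three-way parameters vanish. So
$$F_u=\lambda_{U-u}/\pi$$
is analytic in $J$. It is the same function for locally 2-equivalent graphs. By (5), $F_u\equiv0$ if $u\notin H(U)$.

Put $g_{au}=[\log q_{S(U)}]_{\{a,u\}}$ if $a\in H(U)$, and $g_{au}=0$ otherwise. For $a\in H(U)$, applying (4) and (5) with $R=S(U)$ and with $R=V$ gives
$$f_a^U=f_0+\sum_{u\ne a}g_{au}x_u+\pi\sum_{u\ne a}F_u\,x^{U\setminus\{a,u\}},$$
where $f_0=\beta_a$ at $J=0$. Let $\ell=f_0+\sum_u g_{au}x_u$. Then $[\varphi(\ell)]_{U-a}$ is odd in each $g_{au}$, and $[\varphi'(\ell)]_{\{u\}}$ is odd in $g_{au}$. Expanding $\varphi(f_a^U)$ about $\ell$ in (5) therefore yields
$$F_a\equiv-K\,\frac{\prod_{u\ne a}g_{au}}{\pi}-\sum_{u\ne a}K_u\,g_{au}F_u\pmod\pi .\tag{6}$$
Here $K$ and $K_u$ are analytic, with values $\varphi'''(\beta_a)$ and $\varphi''(\beta_a)$ at $J=0$. Equation (6) holds trivially if $a\notin H(U)$.

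By Lemma 8(c), $g_{au}$ is divisible by the product of the $J_e$ along the path in $T$ from $a$ to $u$. Let $\alpha_{au}$ be the value of the quotient at $J=0$. We need two rules.

* **(A1)** If $au$ is an edge of $T$, then $\alpha_{au}=1$ when $a\in H(U)$ and $au$ is active, and $\alpha_{au}=0$ otherwise.
* **(A2)** Suppose $T$ contains the path $a,m,u$, and no active edge joins $a$ and $u$. Then $\alpha_{au}\ne0$ if and only if $a\in H(U)$ and $a\leftrightarrow m\leftarrow\!\!\ast\,u$ with both edges active.

Rule (A1) follows from Lemma 8(c) and (4) on setting the other two $J$'s to zero.

For (A2), assume $a\in H(U)$ and set the third $J$ to zero. Apply (5) to the factor on $W=\{a,m,u\}$, with $R=S(U)$. Since no active edge joins $a$ and $u$,
$$g_{au}=-[\varphi(f_m^W)]_{\{a,u\}}\,\mathbb 1\{m\in H(W),\ S(W)\subseteq S(U)\}.$$
By (4), $f_m^W$ has no term in $x_ax_u$, and its linear terms are given as in (A1). So $\alpha_{au}\ne0$ exactly when $m\in H(W)$, $S(W)\subseteq S(U)$, and both edges belong to $S(W)$. These conditions imply those in (A2). Conversely, the conditions in (A2) imply that $W$ is parametrizing, that $S(W)\subseteq S(U)$, and that both edges belong to $S(W)$. If $m\notin H(W)$, then $S(\{a,u\})=S(W)$, which would give an active edge between $a$ and $u$. This proves (A2).

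It follows from (6) that $F_a$ vanishes at $J=0$ unless $T$ is a star with center $a$. In that case its value is $-\varphi'''(\beta_a)\prod_{u}\alpha_{au}$.

**Definition 11** *Distinct vertices $(u,v,w,z)$ form a* hook *if, with $U=\{u,v,w,z\}$, we have $v\in H(U)$, the graph contains active edges $u\ast\!\!\to v\leftrightarrow w\leftarrow\!\!\ast\,z$, and no active edge joins $v$ and $z$.*

*An edge $b\ast\!\!\to a$ is* large at $a$ *if it belongs to an intrinsic set $S$ with $a\in\mathrm{rh}(S)$ and $|S^+|\ge4$.*

**Lemma 12** *Let $(u,v,w,z)$ be a hook in $\mathcal G$, and let $T$ be the corresponding path. Then the linear term of $F_v$ is a non-zero multiple of $J_{vw}$. Moreover, $(u,v,w,z)$ is a hook in every locally 2-equivalent $\mathcal G'$.*

*Proof:* On a path, all the $F$'s vanish at $J=0$. By (6), the linear term of $F_v$ is
$$-\varphi'''(\beta_v)\,\alpha_{vu}\alpha_{vw}\alpha_{vz}\,J_{vw}.$$
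By (A1) and (A2) it is non-zero in $\mathcal G$, so the three $\alpha$'s are non-zero in $\mathcal G'$. Hence in $\mathcal G'$ we have $v\in H(U)$, and $vu$ and $vw$ are active. An active edge $vz$ in $\mathcal G'$ would be active in $\mathcal G$ by Lemma 10, so there is none. Now (A2) applies in $\mathcal G'$. □

**Lemma 13** *If $b\ast\!\!\to a$ is large at $a$ in $\mathcal G$, then this edge has an arrowhead at $a$ in every locally 2-equivalent $\mathcal G'$.*

*Proof:* Let $S$ be as in Definition 11. Start with $C=\{a\}$, or with $C=\{a,b\}$ if the edge is bidirected. Add spouses within $S$ one at a time, stopping as soon as $|C^+|\ge4$. We can then choose $U$ of size four with $C\cup\{b\}\subseteq U\subseteq C^+$. Since $S(U)=\langle C\rangle\subseteq S$, we have $a\in H(U)$, and $ab$ is active.

Every $u\in U-a$ is the end of a path $a\leftrightarrow\cdots\leftrightarrow\cdot\leftarrow\!\!\ast\,u$ of active edges, possibly the single edge $a\leftarrow\!\!\ast\,u$. Call the least length of such a path the *depth* of $u$. The vertex $b$ has depth 1. It suffices to show that in $\mathcal G'$ we have $a\in H(U)$, and either $ab$ is active or $b\in S(U)$.

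*Depths $1,1,1$.* Apply Lemma 10.

*Depths $1,1,2$.* There is a hook with second vertex $a$ that uses $ab$. Apply Lemma 12.

*Depths $1,2,2$.* Here $a\leftrightarrow b$ and $c\ast\!\!\to b\leftarrow\!\!\ast\,d$ are active. Let $T$ be this star. Put $t=J_{ab}$ and evaluate (6) at $J_{bc}=J_{bd}=0$. In either graph,
$$F_a=-Kt^2\bigl(\alpha_{ab}\alpha_{ac}\alpha_{ad}+O(t)\bigr)-K_b\,t\bigl(\alpha_{ab}+O(t)\bigr)F_b .$$
If $b\in H(U)$ in $\mathcal G$, then $F_b\neq 0$ at $J=0$, and the coefficient of $t$ determines $\alpha_{ab}$. Otherwise $F_b\equiv0$, and the coefficient of $t^2$ determines $\alpha_{ab}\alpha_{ac}\alpha_{ad}$. Both quantities are non-zero in $\mathcal G$, by (A1) and (A2). Hence $\alpha_{ab}\ne0$ in $\mathcal G'$, and (A1) finishes this case.

*Some vertex $c$ has depth 3.* Let $T$ be a shortest path $a\leftrightarrow m\leftrightarrow n\leftarrow\!\!\ast\,c$. Then $b\in\{m,n\}$. Put $s=J_{am}$ and $t=J_{mn}$, and evaluate (6) at $J_{nc}=0$:
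$$F_a\equiv-K_m\,g_{am}F_m-K_n\,g_{an}F_n\pmod{s^2t}.$$

Suppose $m\in H(U)$ in $\mathcal G$. No active edge joins $m$ and $c$, since $c$ has depth 3. So $(a,m,n,c)$ is a hook. By Lemma 12 and (A1), the coefficient of $st$ in $F_a$ is non-zero.

Suppose instead that $m\notin H(U)$, so that $F_m\equiv0$. Then $n\in H(U)$, since otherwise $S(\{a,c\})=S(U)$ and $c$ would have depth 1. An active edge between $a$ and $n$ would be bidirected and would give $c$ depth at most 2, so there is none. Thus $(c,n,m,a)$ is a hook. By Lemma 12 and (A2), the coefficient of $st^2$ in $F_a$ is non-zero.

In both cases $F_a\not\equiv0$, so $a\in H(U)$ in $\mathcal G'$. The hook is also present in $\mathcal G'$, so $m,n\in S(U)$ there. □

## 6 Main Results

### 6.1 Models of Any Order

**Theorem 14** *Let $k\ge2$, and let $\mathcal G,\mathcal G'$ be locally $k$-equivalent MArGs; this holds in particular if $\mathcal P_k(\mathcal G)=\mathcal P_k(\mathcal G')$. If $b$ has more than $k$ parents in $\mathcal G$, then it has the same parents, children and spouses in both graphs.*

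*Proof:* Let $L$ consist of $k+1$ parents of $b$ in $\mathcal G$, and put $U=L\cup\{b\}$. By Lemma 10, all edges between $L$ and $b$ have arrowheads at $b$ in $\mathcal G'$. For small $\beta$ and $J_w$ consider
$$p=2^{-|V|}(1+x_b\tanh\eta),\qquad\eta=\beta+\sum_{w\in L}J_wx_w .$$
This distribution is nested Markov for both graphs. Its kernels are $q_S=2^{-|S|}$ if $b\notin S$, and $q_S=2^{-|S|}(1+x_b\mu_S)$ if $b\in S$. Here $\mu_S$ is the average of $\tanh\eta$ over the $x_w$ for which $w$ is a spouse of $b$ outside $S$.

In $\mathcal G$ there is no averaging, and $\log q_S=x_b\eta-\varphi(\eta)+\text{const}$ when $b\in S$. The only possible term of order above $k$ is $x^L$. But if $L$ is parametrizing then $b\notin S(L)$, since otherwise no vertex of $L$ could be in its head. Thus $p\in\mathcal P_k(\mathcal G)$, and so $p\in\mathcal P_k(\mathcal G')$.

Now work in $\mathcal G'$, and suppose some edge between $L$ and $b$ is bidirected. Then $S(U)$ is not a singleton, so $H(U)$ contains some $u\in L$. Since $q_{S(U)}\propto p$ and $\theta_{U-u}=0$, equation (5) says that $[\log\sum_{x_u}p]_{U-u}=0$. Put $\eta_0=\eta-J_ux_u$. The coefficient of $x_b$ in $\log\sum_{x_u}p$ is
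$$\operatorname{artanh}\frac{\tanh(\eta_0+J_u)+\tanh(\eta_0-J_u)}2=\eta_0-J_u^2\tanh\eta_0+O(J_u^4).$$
Its coefficient at $x^{L-u}$ contains the term $-\tanh^{(k)}(\beta)\,J_u^2\prod_{w\in L-u}J_w$, so it is not identically zero. This is a contradiction.

Hence every parent of $b$ in $\mathcal G$ is a parent in $\mathcal G'$, and by symmetry the parent sets agree. If $c\leftrightarrow b$ in one graph, apply Lemma 10 to $c$ together with $k$ parents of $b$. In the other graph the edge has an arrowhead at $b$, and $c$ is not a parent, so $c\leftrightarrow b$. The remaining neighbors are children in both graphs. □

The bound is sharp. By (4), all complete DAGs on $k+1$ vertices have the same model of order $k$, namely $\{p:\lambda_V=0\}$.

### 6.2 Exchanges That Preserve a Pairwise Model

**Definition 15** *Replacing $a\leftrightarrow b$ by $a\to b$ in a MArG is a* legal exchange *if*

*(i) $\mathrm{pa}(a)\subseteq\mathrm{pa}(b)$ and $\mathrm{sp}(a)-b\subseteq\mathrm{pa}(b)\cup\mathrm{sp}(b)$, and*

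*(ii) the edge $a\leftrightarrow b$ is not large at $a$.*

*A MArG is* reduced *if it admits no legal exchange.*

Condition (i) comes from the transformational characterization of Markov equivalent ancestral graphs [19, 21]. Condition (ii) is specific to sparse models.

**Lemma 16** *A legal exchange turns a MArG $\mathcal G$ into a MArG $\mathcal G^-$ with $\mathcal P_2(\mathcal G^-)=\mathcal P_2(\mathcal G)$.*

*Proof:* A directed path from $b$ to $a$ in $\mathcal G$ would pass through a parent of $b$, by (i). So there is none, and $\mathcal G^-$ is acyclic.

We show by induction that $M_2(R)$ is the same in both graphs, for each stage $R$ of $\mathcal G$ that contains $a$ if it contains $b$. If $b\notin R$, the two recursions are identical. Districts in $\mathcal G^-$ refine those in $\mathcal G$. So we may assume that $R$ is intrinsic in $\mathcal G$ and contains $a$ and $b$.

Suppose $a\in\mathrm{rh}(R)$ in $\mathcal G$. By (ii), $R^+$ has at most one further vertex $z$. If there is none, both graphs allow all distributions of $(X_a,X_b)$. Otherwise (i) leaves five possibilities for the edges at $z$:

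* $z\to b$ alone, or together with $z\to a$, or together with $z\leftrightarrow a$;
* $z\leftrightarrow b$ alone, or together with $z\leftrightarrow a$.

In each case Definition 3 gives the same set in both graphs. It consists of all kernels with no three-way interaction, subject to $X_a$ being independent of $X_z$ if $a$ and $z$ are not adjacent.

Suppose instead that $a$ has a child in $R$ in $\mathcal G$. Then $R^+$ and $\mathrm{rh}(R)$ are the same in both graphs, and the induction hypothesis applies to $R-h$ for each $h\in\mathrm{rh}(R)$. It remains to see that (2) describes $M_2(R)$ in $\mathcal G^-$. This is immediate if $R$ stays connected. Otherwise $R$ splits into districts $D_a\ni a$ and $D_b\ni b$. By Lemma 4 it is enough to show that $D_a^+\subseteq\mathrm{pa}(b)$ in $\mathcal G^-$.

If $D_a=\{a\}$ this follows from (i). If not, $a$ has a spouse $z\in D_a$, and $z\to b$ by (i). In $\mathcal G$, Lemma 2(a) gives $z\in\langle a,b\rangle$, so $\{a,b,z\}^+=\{a,b,z\}$ by (ii). Suppose $D_a$ has a third vertex $y$, which we may take to be a spouse of $a$ or $z$. The head of $\langle a,b,z,y\rangle$ excludes $z$, and by (ii) it excludes $a$. Then $y\leftrightarrow b$ by (3), contradicting $y\in D_a$. So $D_a^+=\{a,z\}$, as required. The two models are therefore equal.

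Finally we check Definition 5 for $\mathcal G^-$. Suppose $S$ is connected in $\mathcal G^-$, with $|S|\ge2$ and $\mathrm{rh}(S)=\{v\}$ there. In $\mathcal G$ we have $\mathrm{rh}\langle S\rangle\subseteq\{v,a\}$. By (3), $a\ne v$ and $a\in\mathrm{rh}\langle S\rangle$. Hence $b\in S$, and $|S|\le3$ by (ii). Thus $S=\{a,z,b\}$ with $a\leftrightarrow z\leftrightarrow b$. But then $z$ and $b$ both lie in $\mathrm{rh}(S)$, a contradiction. Next, a two-element head of $\mathcal G^-$ is free in $\mathcal G^-$, and hence in $\mathcal G$ by Lemma 8(a). Its vertices are therefore adjacent, and an edge within a head is bidirected. □

A reduced graph may still have arrowheads on bidirected edges that are neither large nor part of an unshielded collider. The next lemma shows that they lie in hooks.

**Lemma 17** *Let $\mathcal G$ be reduced. Suppose $a\leftrightarrow b$ is not large at $a$, and $b$ is adjacent to every other vertex $z$ with $z\ast\!\!\to a$. Then there is a hook $(y,b,a,z)$ with $z\to a$.*

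*Proof:* Condition (i) must fail for $a\leftrightarrow b$. So there is a vertex $z$ of one of three kinds.

*Case 1: $z\to a$ and $z\leftrightarrow b$.* By Lemma 2(a), $z\in\langle a,b\rangle$. Hence $\langle a,b\rangle^+=\{a,b,z\}$ and $\mathrm{pa}(z)=\emptyset$. Let $S$ be intrinsic with $b\in S$ and $z\in\mathrm{rh}(S)$. Then $a\notin S$, so Lemma 2(a) forces $a$ into the head of $\langle S\cup\{a\}\rangle$. As $a\leftrightarrow b$ is not large at $a$, we get $S^+\subseteq\{a,b,z\}$. It follows that $z\leftrightarrow b$ is not large at $z$. It also follows that $z\notin\mathrm{rh}\langle z,b,y\rangle$ for any other spouse $y$ of $z$, so $y\leftrightarrow b$ by (3). Replacing $z\leftrightarrow b$ by $z\to b$ is therefore legal, a contradiction.

*Case 2: $z\leftrightarrow a$ and $b\to z$.* By Lemma 2(a), every intrinsic set containing $a$ and $z$ contains $b$. So $a\leftrightarrow z$ is not large at $a$. In particular $\langle a,z\rangle^+=\{a,b,z\}$ and $\mathrm{pa}(a)=\emptyset$. For any spouse $y\notin\{b,z\}$ of $a$, the set $\langle a,z,y\rangle$ has at least four vertices. Its head therefore excludes $a$, and $y\leftrightarrow z$ by (3). Replacing $a\leftrightarrow z$ by $a\to z$ is legal, again a contradiction.

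*Case 3: $z\to a$ and $b\to z$.* Here $\langle a,b\rangle^+=\{a,b,z\}$, so $\mathrm{pa}(b)=\emptyset$. If $\{a,b\}$ were a district of $V$, replacing $b\leftrightarrow a$ by $b\to a$ would be legal. So $a$ or $b$ has a further spouse $y$, and $y\neq z$. Put $U=\{y,b,a,z\}$, so that $S(U)=\langle a,b,y\rangle$. Since $a\leftrightarrow b$ is not large at $a$, we have $a\notin H(U)$. By (3), $H(U)=\{b,y\}$ and $y\leftrightarrow b$. The edges $y\leftrightarrow b\leftrightarrow a\leftarrow z$ are active in $U$, while $b\to z$ is not. This is the required hook. □

### 6.3 The Main Result

Call a vertex *light* if it has no spouses and at most two parents. A *reduction* of a MArG is a reduced graph obtained from it by legal exchanges. One always exists, since each exchange removes a bidirected edge.

**Theorem 18** *Let $\mathcal G,\mathcal G'$ be MArGs on $V$, with any reductions $\mathcal G_0,\mathcal G_0'$. The following are equivalent.*

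*(a) $\mathcal P_2(\mathcal G)=\mathcal P_2(\mathcal G')$.*

*(b) $\mathcal G$ and $\mathcal G'$ are locally 2-equivalent.*

*(c) $\mathcal G_0$ and $\mathcal G_0'$ have the same unshielded colliders, and differ only by reversing directed edges whose endpoints are light in both graphs.*

*(d) $\mathcal G$ can be turned into $\mathcal G'$ by a sequence of legal exchanges and their inverses.*

*Two arbitrary ADMGs have the same pairwise model if and only if their maximal arid projections satisfy these conditions.*

*Proof:* Lemma 16 gives (d)⇒(a), and (a)⇒(b) is trivial. The last statement follows from Lemma 6.

(b)⇒(c). By Lemma 16, $\mathcal G_0$ and $\mathcal G_0'$ are locally 2-equivalent. So they have the same skeleton and unshielded colliders.

Suppose $a\leftrightarrow b$ in $\mathcal G_0$ and $a\to b$ in $\mathcal G_0'$. By Lemmas 10 and 13, the edge satisfies the hypotheses of Lemma 17 in $\mathcal G_0$. So there is a hook $(y,b,a,z)$, and Lemma 12 gives $a\leftrightarrow b$ in $\mathcal G_0'$, a contradiction. By symmetry, the graphs have the same bidirected edges.

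Now suppose $b\to a$ in $\mathcal G_0$ and $a\to b$ in $\mathcal G_0'$. We show that $a$ is light in $\mathcal G_0$. The edge $b\to a$ belongs to every intrinsic set containing $a$, and by Lemma 13 it is not large at $a$. So in $\mathcal G_0$,
$$|S^+|\le3\quad\text{for every intrinsic }S\text{ with }a\in\mathrm{rh}(S).\tag{7}$$
Taking $S=\{a\}$ shows that $a$ has at most two parents.

Suppose $a$ has a spouse $c$. By (7), the edge $a\leftrightarrow c$ is not large at $a$, and $\mathrm{pa}(a)=\{b\}$. The vertex $c$ is adjacent to $b$, since the collider $b\to a\leftrightarrow c$ is absent from $\mathcal G_0'$. It is also adjacent to any other spouse $c'$ of $a$, by (7) and (3) applied to $\langle a,c,c'\rangle$. Lemma 17 now gives a hook $(y,c,a,b)$. By Lemma 12, $b\ast\!\!\to a$ in $\mathcal G_0'$, a contradiction.

So $a$ is light in $\mathcal G_0$, and by symmetry $b$ is light in $\mathcal G_0'$. Spouses agree in the two graphs, and by Theorem 14 neither $a$ nor $b$ has more than two parents in either. This proves (c).

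(c)⇒(d). Delete the bidirected edges from $\mathcal G_0$ and $\mathcal G_0'$, leaving two DAGs with the same skeleton. The endpoints of a reversed edge have no spouses. So an unshielded collider in either DAG that used a reversed edge would be unshielded in the mixed graph too, contrary to (c). Hence the DAGs have the same unshielded colliders.

By Chickering's theorem [1], two such DAGs are linked by reversing the edges on which they differ one at a time, so that each edge $u\to v$ satisfies $\mathrm{pa}(v)=\mathrm{pa}(u)\cup\{u\}$ when it is reversed. Each reversal swaps the numbers of parents of $u$ and $v$, so light vertices stay light. In particular $|\mathrm{pa}(u)|\le1$ at each step.

Replace $u\to v$ by $u\leftrightarrow v$ in the current mixed graph. This adds the single intrinsic set $\{u,v\}$ and changes no other head, so the result is a MArG. In it, the exchanges to $u\to v$ and to $v\to u$ are both legal. Thus each reversal is an inverse exchange followed by an exchange, and (d) follows. □

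Condition (c) can be checked in polynomial time. Closures are computed as in Lemma 2(b), and the projection needs only closures of vertices and pairs [17]. By the first paragraph of the proof of Lemma 13, $a\leftrightarrow b$ is large at $a$ if and only if some connected $C\supseteq\{a,b\}$ with $|C|\le4$ has $|C^+|\ge4$ and $a\in\mathrm{rh}\langle C\rangle$.

## 7 Consequences for Structure Learning

We now pass from models to single distributions. Let $\mathcal P_k^\circ(\mathcal G)$ be the connected component of $\mathcal P_k(\mathcal G)$ containing the uniform distribution. It is the whole model whenever the parameters are variation independent, as they are for DAGs.

**Corollary 19** *Let $\mathcal G$ be a MArG and $k\ge2$. For almost every $p\in\mathcal P_k^\circ(\mathcal G)$, each MArG $\mathcal G'$ with $p\in\mathcal P_k(\mathcal G')$ either has more free parameters than $\mathcal G$ or is locally $k$-equivalent to it. Given independent samples from such a $p$, with probability tending to one every MArG whose model of order $k$ minimizes BIC agrees with $\mathcal G$ as in Theorem 14, and for $k=2$ as in Theorem 18.*

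*Proof:* By (K1), $\mathcal P_k(\mathcal G')$ is the zero set of finitely many analytic functions on the open simplex. So it either contains the connected analytic manifold $\mathcal P_k^\circ(\mathcal G)$ or meets it in a null set. Discard the finitely many null sets. For the remaining $\mathcal G'$, Lemma 8(a) shows that every free set of $\mathcal G$ is free in $\mathcal G'$. If there are no others, then by Lemma 8(b) the models coincide near the uniform distribution. Finally, among finitely many curved exponential families, BIC selects one of least dimension containing $p$, with probability tending to one [10]. □

**Corollary 20** *Let $W$ be a set of $k\ge2$ baseline covariates, each a parent of every vertex outside $W$. Two locally $k$-equivalent MArGs of this form agree on all edges that do not lie within $W$.*

*Proof:* The skeletons agree. If $a\to b$ in either graph, with $a,b\notin W$, then $b$ has more than $k$ parents there, and Theorem 14 applies. □

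### 7.1 Examples

Corollary 20 separates the three graphs in the first example of Section 2. In the second example, $1\leftrightarrow2$ is large at 1, so Lemma 13 separates the two chains. In the third, the only intrinsic set containing $b$ with $a$ in its head is $\{a,b\}$, and the exchange is legal.

The structure learning experiment in [18] uses the graph with edges $1\to2\to3\to4$ and $2\leftrightarrow5\leftrightarrow4$. Its nested model is unchanged if $1\to2$ is replaced by $1\leftrightarrow2$. However, that bidirected edge would be large at 1, and every other exchange or inverse exchange violates condition (i). So this graph is the only MArG with its pairwise model.

Complete MArGs all have the saturated nested model [15]. A complete graph has at most three light vertices, since among four mutually adjacent vertices without spouses one has three parents. So a complete reduced graph is determined by its pairwise model up to the direction of at most three edges, however many vertices it has.

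## 8 Discussion and Conclusions

We have characterized when two ADMGs define the same pairwise nested model on binary variables. Only two kinds of ambiguity remain among MArGs. A bidirected edge may be removable by legal exchanges, and an edge between light vertices may be reversible. The bidirected edges of a reduction occur in every equivalent MArG. In particular, a pairwise nested model is a sigmoid belief network if and only if its reduction has no bidirected edge.

Our results have two limits. For $k\ge3$, Theorem 14 gives a sufficient condition for an edge to be determined, and we have not classified equivalence completely. Also, we do not know whether $\mathcal P_k(\mathcal G)$ is always connected. This does not affect Theorems 14 and 18, but it restricts Corollary 19 to one component.

As with linear non-Gaussian models, the extra information comes from a parametric assumption. The signal is of high order in the edge parameters, so large samples will be needed when dependence is weak. If high order interactions are truly absent, a search over sparse models learns more than the nested Markov property allows. If they are removed only for convenience, the score will still prefer some graphs over others with the same nested model, and such preferences should not be read causally. For pairwise models, Theorem 18 says exactly when two such graphs are being fitted as different models.
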